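\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Hclass}{\mathcal H}
\renewcommand{\Pr}{\mathbf{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Who Can Disclose an Edge?\\ Local Differential Privacy in Sparse Exchangeable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Can the relationship between two people be inferred from what everyone else reports? Edge differential privacy (DP) does not rule this out when edges are dependent. We show that for \emph{local} protocols on sparse exchangeable networks (uniformly integrable degrees, average degree converging to a positive constant), dependence asymptotically costs nothing. If the two people report by randomized response, then tests for their edge obey the same bound as under independent edges, up to an additive $o(1)$. The others may run any fully interactive edge-local protocol with a fixed budget, and the adversary may know the unlabeled network. We also find where the protection ends. Suppose the two people abstain and have degree at most $d$, at least $n/8$ edges join such nodes, and everyone else protects their whole neighbor list with a fixed budget $\eps$. For a maximum degree $\Delta$ with $\log^7 n\le\Delta=o(n)$, the worst case passes from no disclosure to near-certain disclosure at $2d\,\eps\tanh(\eps/2)=\log(n/\Delta)$. The guarantees follow from one finite-sample theorem, which also covers $f$-DP and adversaries who have identified part of the network.
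\end{abstract}

\section{Introduction}

Edge differential privacy \citep{hay2009} is often said to stop an adversary from inferring whether a given edge is present. \citet{hehir2025} show that this reading is unjustified when edges are dependent, and they ask for reasonable conditions under which it can be restored. They prove it for independent edges. For other networks they add to $\eps$ a penalty measuring how much one edge affects the law of the rest. The penalty is large in networks with strong transitivity, and it can be infinite. They also ask whose secret a relationship is, and they leave local DP, approximate DP and node attributes open.

We give conditions of a different kind, which do not limit the strength of dependence. The network should be sparse, the adversary should not already know where in it the two people sit, and the data should be collected by a local protocol. Each person may speak many times and react to everything said so far. All reports are published under their senders' names, and the protocol may have been designed to expose one particular pair. We prove three results.

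\begin{enumerate}
\item \emph{Only its endpoints can disclose an edge} (Theorem~\ref{thm:sparse}). Take any exchangeable network model with uniformly integrable degrees whose average degree converges to a positive constant. Let nodes $3,\dots,n$ satisfy $\eps$--edge-local DP for a fixed $\eps$. If nodes $1$ and $2$ abstain, every level-$\alpha$ test for the edge $\{1,2\}$ has power at most $\alpha+o(1)$. If they use randomized response and spend $\eps_{12}$ and $\eps_{21}$ on their reports about each other, the power is at most $e^{\eps_{12}+\eps_{21}}\alpha+o(1)$. Up to the $o(1)$, this is the guarantee for independent edges.

\item \emph{The protection ends at a sharp threshold} (Theorem~\ref{thm:threshold}). Let the two nodes abstain, and let the others protect their whole lists with a fixed budget $\eps$. Consider pairs of degree at most $d$ in randomly labeled graphs with at least $n/8$ edges between such nodes and maximum degree at most $\Delta$, where $\log^7n\le\Delta=o(n)$. In the worst case over graphs and protocols, disclosure begins at
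\[
2d\,\eps\tanh(\eps/2)=\log(n/\Delta).
\]
Below this point we find the exact exponent of the additive slack in the guarantee. The slack decays faster than any power of $n/\Delta$ once $2d\eps$ is also below $\log(n/\Delta)$ by a constant factor.

\item \emph{A finite-sample bound} (Theorem~\ref{thm:main}) underlies both results. It applies to secrets about the positions of several named people, provided that many well-separated positions are plausible under each hypothesis. It bounds inference by those people's own $f$-DP guarantee, with explicit errors.
\end{enumerate}

The first result is false for central edge DP, even at bounded degree (Example~\ref{ex:cliques}).

\textbf{Related Work.} The failure of inferential guarantees under correlation was emphasized by \citet{kifer2011} and formalized in Pufferfish privacy \citep{kifer2014}. \citet{ghosh2017} compute the worst-case leakage of DP for positively affiliated priors and bound it under a Dobrushin-type condition. \citet{song2017} and \citet{bai2026} calibrate mechanisms to the influence of one record on others. In these works and in \citet{hehir2025}, dependence is paid for in leakage or in noise. Our bounds remove this cost by restricting the mechanism to be local and allowing a small additive slack. For data collected without noise, \citet{horvat2012} and \citet{sarigol2014} show empirically that members of a social network reveal the links and attributes of non-members.

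The local definitions we use are those of \citet{qin2017}; see also \citet{imola2021}, and \citet{joseph2019} for full interactivity. They constrain what a person's own report reveals. \citet{raskhodnikova2026} account for the neighbors' reports by requiring the entire transcript to be node DP on all graphs. We ask what the older and weaker definitions already imply for a random network.

Our Lemma~\ref{lem:hidden} says that a change at a random place is hard to detect. This principle is familiar from soft covering \citep{wyner1975}, combinatorial testing \citep{addario2010} and amplification by shuffling \citep{erlingsson2019,feldman2021}. The closest statement we know is amplification by random allocation \citep{feldman2025}, where one record enters one random step of an algorithm. These results do not apply directly here. Moving a person changes other people's records at both the old and the new position, and those people speak in an interleaved order. The new ingredients are a doubling construction, which reduces the two hypotheses to a common input, and an attack showing that the resulting threshold is exact.

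\textbf{Outline.} Section~\ref{sec:local} reviews local protocols. Section~\ref{sec:exch} describes the adversary and gives two examples of disclosure. Section~\ref{sec:results} states the general bound and its two applications, and Section~\ref{sec:discussion} lists open questions. Proofs are in the appendix.

\textbf{Notation.} The nodes are $[n]=\{1,\dots,n\}$, and graphs are simple and undirected. The predicate $\sigma_{12}$ says that $\{1,2\}$ is an edge. A test has level $\alpha$ and power $\beta$. Logarithms are natural, and $\kl(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$.

\section{Review of Local Privacy for Networks}
\label{sec:local}

Each node $w$ holds a list $x_w\subseteq[n]\setminus\{w\}$. In a real network this is its set of neighbors. No node sees another's list, so a local protocol also runs on \emph{input vectors} $x=(x_1,\dots,x_n)$ that come from no graph. We will use this freedom.

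\begin{definition}[Local protocol]
A \textbf{local protocol} has finitely many steps. At step $t$, the public transcript $y_{<t}$ determines a speaker $w$, who publishes a message $y_t$ drawn from a discrete distribution $Q_t(\cdot\mid x_w,y_{<t})$. The law of the full transcript on input $x$ is
\begin{equation}\label{eq:product}
P_x(y)=\prod_w \ell_w(y\mid x_w),
\end{equation}
where $\ell_w$ is the product of the factors $Q_t$ at the steps where $w$ speaks.
\end{definition}

Public coins, including those of a randomized test, are steps that ignore the input. A node with private memory is covered by taking $Q_t$ to be the conditional law of its message given its list and the transcript.

\begin{definition}[Local DP for networks, \citealp{qin2017}]
Node $w$ is \textbf{$\eps$--edge-local} if $\ell_w(y\mid x_w)\le e^\eps\ell_w(y\mid x'_w)$ for all $y$ and all lists $x_w,x_w'$ that differ in one entry. It is \textbf{$\eps$--list-local} if this holds for all pairs of lists. It \textbf{abstains} if the distributions of its messages do not depend on its list.
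\end{definition}

List-local DP is the stronger requirement. It is usually called node-local DP, a name we avoid because of the different notion in \citet{raskhodnikova2026}. The basic edge-local mechanism is randomized response, which was applied to networks by \citet{karwa2017}, among others.

\begin{definition}[Edge flipping]
Node $i$ \textbf{flips} with parameters $\eps_{ij}\ge0$ if, independently for each $j\ne i$, it publishes the indicator of $j\in x_i$ correctly with probability $e^{\eps_{ij}}/(1+e^{\eps_{ij}})$ and incorrectly otherwise, and it makes no other use of its list.
\end{definition}

Abstention is the case in which all $\eps_{ij}$ are zero. Flipping each dyad of the graph once is the case $\eps_{ij}=\eps$ for $i<j$ and $\eps_{ij}=0$ for $i>j$.

\section{The Case of Exchangeable Networks}
\label{sec:exch}

\subsection{Seats and Secrets}

We separate the shape of a network from the identities of the people in it. Let $H$ be a graph on $n$ vertices, called \emph{seats}. A \emph{seating} is a bijection $\pi$ from $[n]$ to the seats. It defines a network in which $i$ and $j$ are adjacent when $\pi(i)$ and $\pi(j)$ are adjacent in $H$. Every random network can be generated by drawing $H$ and then $\pi$. It is \emph{exchangeable} if its law is invariant under relabeling, in which case $\pi$ can be taken uniform and independent of $H$. We give $H$ to the adversary, who therefore knows every label-invariant statistic of the network.

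Let $S=\{1,\dots,r\}$ be the people under attack, and write $\pi(S)=(\pi(1),\dots,\pi(r))$. A pair of secrets about $S$ is given by two sets $Z_0,Z_1$ of $r$-tuples of distinct seats:
\[
s_0:\ \pi(S)\in Z_0,\qquad s_1:\ \pi(S)\in Z_1 .
\]
We assume that both have positive probability. Two tuples are \emph{close} if a seat of one is within distance two of a seat of the other, and \emph{far} otherwise.

\begin{definition}[Spread secrets]
The secrets are \textbf{$(d,\rho)$-spread} if every seat in their tuples has degree at most $d$, and every tuple in $Z_0\cup Z_1$ is close to at most $\rho|Z_b|$ tuples of $Z_b$, for $b=0,1$.
\end{definition}

\begin{definition}[Anonymous prior]
Seatings $(\pi_0,\pi_1)$ form a \textbf{swap} if $\pi_0(S)\in Z_0$ and $\pi_1(S)\in Z_1$ are far, and $\pi_1$ is obtained from $\pi_0$ by letting each $i\in S$ trade seats with the occupant of $\pi_1(i)$. The prior on seatings is \textbf{$a$-anonymous} if $e^{-a}\Pr(\pi_0)\le\Pr(\pi_1)\le e^a\Pr(\pi_0)$ for every swap.
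\end{definition}

The uniform prior is $0$-anonymous for every $H$. So is the prior of an adversary who knows the seat of everyone outside a set containing $S$ and is uniform over the remaining assignments, provided that $Z_0$ and $Z_1$ use only the remaining seats.

For an edge, take $r=2$ and call a seat \emph{ordinary} if its degree is at most $d$. The \emph{$d$-edge secrets} are given by the set $Z_1$ of adjacent ordered pairs of ordinary seats and the set $Z_0$ of nonadjacent ones. Thus they are $\sigma_{12}$ and $\lnot\sigma_{12}$, each combined with the event that both nodes have degree at most $d$. Let $E_d$ be the set of edges of $H$ that join ordinary seats.

\begin{lemma}\label{lem:spread}
Let $d\ge1$. If $H$ has maximum degree at most $\Delta$ and $|E_d|\ge2d^2$, then the $d$-edge secrets are $(d,\,8d^2\Delta/|E_d|)$-spread.
\end{lemma}

\subsection{Disclosing Edges in Exchangeable Networks}

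Exchangeability and sparsity are not enough to protect an edge. The first example shows that the way the data are collected matters.

\begin{example}\label{ex:cliques}
Let $H$ be a disjoint union of cliques of size $d+1\ge3$, seated uniformly. A curator counts the nodes $w\ge3$ whose lists contain both $1$ and $2$, and adds $\mathrm{Laplace}(1/\eps)$ noise. The release is $\eps$--edge DP and does not read the lists of $1$ and $2$. The count is $d-1$ under $\sigma_{12}$ and $0$ otherwise. The edge can therefore be decided with both error probabilities equal to $\frac12e^{-(d-1)\eps/2}$, however large $n$ is. The penalty of \citet{hehir2025} is infinite here, because deleting one edge gives a graph of probability zero.
\end{example}

The second shows that edge-local DP is not enough for the endpoints themselves, and that it is not enough for the others when degrees are large.

\begin{example}\label{ex:degrees}
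Now let half the seats lie in such cliques and half be isolated. Each node publishes its degree plus $\mathrm{Laplace}(1/\eps)$ noise, which is $\eps$--edge-local. Rejecting $\sigma_{12}$ when node $1$ reports a negative number has level $\frac12e^{-d\eps}$ and power at least $\frac14$.

Suppose instead that $1$ and $2$ abstain and $d\eps\ge3\log n$. With probability tending to one, every other report falls on the correct side of $d/2$. Rejecting $\sigma_{12}$ unless exactly $n/2-2$ reports exceed $d/2$ then has level $o(1)$ and power at least $\frac34-o(1)$.
\end{example}

\section{Inferential Privacy through Doubling}
\label{sec:results}

The curator in Example~\ref{ex:cliques} can find the few informative lists before adding noise. A local protocol has to look for them through the noise. The next lemma makes this precise. It holds for any protocol of the form~\eqref{eq:product}, whatever the inputs are, so we call the speakers \emph{parties}.

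\begin{lemma}\label{lem:hidden}
Let $x,x^1,\dots,x^J$ be input vectors, where $x^j$ agrees with $x$ outside a set $B_j$ of parties. Suppose that $[J]$ can be split into at most $\rho J$ classes, within each of which the sets $B_j$ are pairwise disjoint. Suppose also that $\lambda,\delta\ge0$ and $P_{x^j}(A)\le e^\lambda P_x(A)+\delta$ for all $j$ and all events $A$. Then for every $\gamma\in(0,1)$ and every event $A$,
\[
\Big|\frac1J\sum_{j=1}^JP_{x^j}(A)-P_x(A)\Big|\le\gamma P_x(A)+2\delta+2e^\lambda\exp\Big(-\frac{\gamma^2}{6\rho e^\lambda}\Big).
\]
\end{lemma}

The lemma does not let us move the people in $S$ to random new seats, since every such move also changes the lists around their old seats. Instead we leave them where they are and put a \emph{second copy} of their names on a random tuple from the other hypothesis, evicting its occupants. By the lemma, this is hard to notice. The names of $S$ now appear once in $Z_0$ and once in $Z_1$. Only the lists held by the members of $S$ record which copy came first.

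\begin{theorem}\label{thm:main}
Fix $H$, a pair of $(d,\rho)$-spread secrets about $S=\{1,\dots,r\}$, and an $a$-anonymous prior. Let $\lambda,\delta\ge0$, and suppose that a local protocol satisfies
\begin{equation}\label{eq:group}
P_{x'}(A)\le e^\lambda P_x(A)+\delta\quad\text{for all events }A
\end{equation}
whenever $x$ and $x'$ agree on $S$, differ in at most $r(d+1)$ lists, and differ in at most $3rd$ entries in total. For $\eta\in[4\rho,1]$, put
\[
\delta_*(\lambda)=3\delta+3e^\lambda\exp\Big(-\frac{\eta^2}{128\rho e^\lambda}\Big).
\]
Then every level-$\alpha$ test between $s_0$ and $s_1$, in either direction, has power
\begin{equation}\label{eq:main}
\beta\le e^\eta\,g\big(e^{2a}(e^\eta\alpha+\delta_*)\big)+\delta_*
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(i)] The function $g:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, $P_{x'}(A)\le g(P_x(A))$ for all $A$ whenever $x$ and $x'$ agree outside $S$, and $\delta_*=\delta_*(\lambda)$.
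\item[(ii)] The nodes of $S$ flip with parameters at most $\eps$, $g(u)=u\exp\big(\sum_{i\ne j\in S}\eps_{ij}\big)$, and $\delta_*=\delta_*(\lambda+rd\eps)$.
\end{enumerate}
\end{theorem}

In case (i), $g$ is the guarantee that the members of $S$ receive for their own reports. If these reports are jointly $f$-DP \citep{dong2022}, then $g(u)=1-f(\min\{u,1\})$. If they abstain, then $g(u)=u$. Everyone else enters only through $\delta_*$, and almost $\log(1/\rho)$ units of their group privacy loss $\lambda$ are absorbed at negligible cost. For pure local DP, condition~\eqref{eq:group} holds as follows.

\begin{lemma}\label{lem:composition}
If the nodes outside $S$ are $\eps$--edge-local, then \eqref{eq:group} holds with $\lambda=3rd\eps$ and $\delta=0$. If they are $\eps$--list-local, it holds for every $\lambda\ge0$ with
\[
\delta=\Pr\big(\eps(2X-h)>\lambda\big),\qquad h=r(d+1),\quad X\sim\mathrm{Binomial}\Big(h,\frac{e^\eps}{1+e^\eps}\Big).
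\]
\end{lemma}

The second claim is a form of optimal composition \citep{kairouz2015} for concurrent mechanisms \citep{vadhan2021}. We include a short proof.

\begin{remark}
The additive slack in~\eqref{eq:main} cannot be removed. In Example~\ref{ex:cliques}, let each $w\ge3$ use randomized response to say whether its list contains both $1$ and $2$. The exponentially unlikely transcript in which everyone says yes has likelihood ratio $e^{(d-1)\eps}$.
\end{remark}

\subsection{Application to Sparse Network Models}

We now return to the plain secrets $\sigma_{12}$ and $\lnot\sigma_{12}$, with no conditioning on degrees.

\begin{theorem}\label{thm:sparse}
Let $G_n=([n],E_n)$ be exchangeable random graphs. Suppose that the degree of node $1$ is uniformly integrable and that $|E_n|/n\to c>0$ in probability. Fix $\eps>0$. Then there is a sequence $\zeta_n\to0$ such that the following hold for every local protocol in which nodes $3,\dots,n$ are $\eps$--edge-local, and every level-$\alpha$ test between $\sigma_{12}$ and $\lnot\sigma_{12}$, in either direction, based on the transcript and the isomorphism class of $G_n$.
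\begin{enumerate}
\item[(a)] If nodes $1$ and $2$ flip with parameters at most $\eps$, then $\beta\le e^{\eps_{12}+\eps_{21}}\alpha+\zeta_n$.
\item[(b)] If they are list-local with parameters $\eps_1,\eps_2\le\eps$, then $\beta\le e^{\eps_1+\eps_2}\alpha+\zeta_n$.
\end{enumerate}
In particular, if both abstain then $\beta\le\alpha+\zeta_n$.
\end{theorem}

When every dyad is flipped once, part (a) reads $\beta\le e^\eps\alpha+o(1)$. This is the popular interpretation of edge DP, with the advertised $\eps$. The factor in (a) is attained by the test that looks only at the two reports about $\{1,2\}$.

The hypotheses hold for the cliques of Example~\ref{ex:cliques} with $d$ fixed. They hold for randomly labeled stochastic block models and random geometric graphs of constant mean degree, and for randomly labeled preferential attachment graphs. They also hold for every exponential random graph model with label-invariant statistics whose conditional edge probabilities are $O(1/n)$ and whose average degree converges to a positive constant.

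For growing degrees, let $\Hclass(n,d,\Delta)$ be the class of graphs on $n$ seats with maximum degree at most $\Delta$ and $|E_d|\ge n/8$. On this class the slack can be far smaller than the prior probability of an edge.

\begin{corollary}\label{cor:edge}
Fix $\eps>0$ and $\kappa\in(0,1)$. Let $H\in\Hclass(n,d,\Delta)$ be seated uniformly, put $K=n/\Delta$, and assume $8d\eps\le(1-\kappa)\log K$. Let nodes $1$ and $2$ flip with parameters at most $\eps$, and let the others be $\eps$--edge-local. If $K$ is large enough in terms of $\eps$ and $\kappa$, then every test between the $d$-edge secrets satisfies
\[
\beta\le\exp\big(\eps_{12}+\eps_{21}+2K^{-\kappa/4}\big)\,\alpha+\exp\big(-K^{\kappa/4}\big).
\]
\end{corollary}

By Example~\ref{ex:degrees}, the condition on $d\eps$ is best possible up to an absolute constant factor when $d\le\Delta\le\sqrt n$.

\subsection{The Threshold for Disclosure by Third Parties}

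For list-local protocols we can determine the worst case exactly.

\begin{theorem}\label{thm:threshold}
Fix $\eps,\eta_0,\tau>0$. Let $d$ and $\Delta$ depend on $n$ so that
\[
\log^7n\le\Delta=o(n),\qquad \frac{\log(n/\Delta)}{2d\eps}\to\tau .
\]
Let $\delta_n$ be the supremum of $\beta-e^{\eta_0}\alpha$ over all uniformly seated $H\in\Hclass(n,d,\Delta)$, all local protocols in which nodes $1$ and $2$ abstain and the others are $\eps$--list-local, and all tests between the $d$-edge secrets.
\begin{enumerate}
\item[(a)] If $\tau>1$, then $\delta_n\le\exp(-(n/\Delta)^c)$ for some $c>0$ and all large $n$.
\item[(b)] If $\tanh(\eps/2)<\tau<1$, then
\[
\delta_n=\exp\Big(-(2+o(1))\,d\ \kl\Big(\frac{1+\tau}2\,\Big\|\,\frac{e^\eps}{1+e^\eps}\Big)\Big).
\]
\item[(c)] If $\tau<\tanh(\eps/2)$, then $\delta_n\to1$. That is, some graph, protocol and test have $\alpha\to0$ and $\beta\to1$.
\end{enumerate}
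\end{theorem}

The threshold has a simple meaning. Each of about $2d$ neighbors can supply $\eps\tanh(\eps/2)$ nats of evidence, and $\log(n/\Delta)$ nats are needed to stand out from the rest of the network. It is less obvious that this much evidence suffices, since the adversary does not know which reports belong together. In our attack the network does the grouping. Nodes that know the same witnesses add up their reports, and the outcome is relayed until a constant fraction of all nodes know it. The relay uses a vanishing share of the budget.

\section{Discussion and Open Questions}
\label{sec:discussion}

\citet{mcsherry2016} distinguishes a person's own secrets, which DP protects, from secrets about that person, which it need not. \citet{hehir2025} observe that the distinction blurs in networks. Under the hypotheses of Theorem~\ref{thm:sparse} it is clear again: an edge is the joint secret of its endpoints. If they withhold their data, the others cannot disclose it. This conclusion depends on the adversary's uncertainty about where the pair sits. It gives no protection against an adversary who has narrowed their positions to a few candidates. Our constants are also crude, so the bounds are informative only for large sparse networks.

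\textbf{Attributed Graphs.} Suppose each seat carries an attribute, which its occupant holds along with its list. The proof of Theorem~\ref{thm:main}(i) is unchanged if evicted nodes receive a default attribute, provided that \eqref{eq:group} and $g$ also cover changes of attributes. Take $r=1$, bounded degrees, a uniform seating and two attribute classes of linear size. If all nodes protect their whole input with bounded budgets, then a node's attribute is protected at that node's own budget, up to $o(1)$, however strong the homophily.

\textbf{One Round.} The attack in Theorem~\ref{thm:threshold} uses $O(\log n)$ rounds. For one-round list-local protocols with uniform seating, we do not know whether the protection extends to degrees polynomial in $n$.

\textbf{The Edge-Local Constant.} For edge-local protocols and $\Delta\le\sqrt n$, we have located the threshold only at $d\eps=\Theta(\log n)$. The exact constant must account for the counting attack of Example~\ref{ex:degrees} as well as for the neighbors' evidence.

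\appendix

\section{Proofs}

We identify a test with its rejection event $A$. We write $\Gamma(v)$ for the set of seats adjacent to $v$, and $\Gamma[z]$ for the seats in a tuple $z$ together with their neighbors. Tuples $z$ and $z'$ are far exactly when $\Gamma[z]\cap\Gamma[z']=\emptyset$.

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
At most $1+d+d(\Delta-1)\le2d\Delta$ seats lie within distance two of an ordinary seat. So at most $4d\Delta$ seats lie within distance two of a given pair. Each seat occurs in at most $2d$ of the $2|E_d|$ pairs of $Z_1$, which gives the bound for $Z_1$.

Let $n_o\ge2|E_d|/d$ be the number of ordinary seats. Since $|E_d|/d\ge2d\ge d+1$, we have $|Z_0|\ge n_o(n_o-1-d)\ge n_o|E_d|/d$. Each seat occurs in at most $2n_o$ pairs of $Z_0$. The fraction of $Z_0$ close to a given pair is therefore at most $8d^2\Delta/|E_d|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
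Put $C=2e^\lambda$. Expectations are under $P_x$. We replace each likelihood ratio by a martingale bounded by $C$ and show that the average of these martingales concentrates.

\emph{Truncation.} Fix $j$. On the support of $P_x$, let $R_t$ be the ratio of the conditional probabilities of $y_t$ under $x^j$ and under $x$. Then $\Ex[R_t\mid y_{<t}]\le1$. Set $M_0=1$ and
\[
U_t=\min\{M_{t-1}R_t,\,C\},\qquad M_t=U_t+c_t(C-U_t).
\]
Since $\Ex[U_t\mid y_{<t}]\le M_{t-1}\le C$, we can choose $c_t\in[0,1]$, depending on $y_{<t}$, so that $\Ex[M_t\mid y_{<t}]=M_{t-1}$. Thus $M_t$ is a martingale with values in $[0,C]$. It does not move when the speaker is outside $B_j$, because then $R_t=1$. Denote it by $M^j_t$ and its final value by $M^j$.

Let $F$ be the set of transcripts having a prefix with $P_{x^j}(y_{\le t})>CP_x(y_{\le t})$. Summing over the shortest such prefixes gives $CP_x(F)\le P_{x^j}(F)$. Hence
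\[
P_{x^j}(F)\le e^\lambda P_x(F)+\delta\le\tfrac12P_{x^j}(F)+\delta,
\]
so $P_{x^j}(F)\le2\delta$. Outside $F$, the support of $P_{x^j}$ lies in that of $P_x$, and induction gives $M_t\ge R_1\cdots R_t$. Therefore $P_{x^j}(A)\le\Ex[M^j1_A]+2\delta$ for every $A$. Applying this to the complement of $A$ as well, and using $\Ex M^j=1$, we get
\begin{equation}\label{eq:trunc}
\big|P_{x^j}(A)-\Ex[M^j1_A]\big|\le2\delta .
\end{equation}

\emph{Concentration.} We combine the chord bound for multiplicative systems \citep{azuma1967} with the coloring method of \citet{janson2004}. Let $I$ be one of the $\chi\le\rho J$ classes, and let $\theta$ be real. The product
\[
\prod_{j\in I}\Big(1+(e^\theta-1)\frac{M_t^j}C\Big)
\]
is a martingale: the past determines the speaker, and the speaker lies in at most one $B_j$ with $j\in I$. Since $e^{\theta u}\le1+(e^\theta-1)u$ for $u\in[0,1]$,
\[
\Ex\exp\Big(\frac\theta C\sum_{j\in I}M^j\Big)\le\Big(1+\frac{e^\theta-1}C\Big)^{|I|}\le\exp\Big(\frac{|I|(e^\theta-1)}C\Big).
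\]
Let $\bar M=J^{-1}\sum_jM^j$ and $\mu=J/(\chi C)\ge1/(2\rho e^\lambda)$. H\"older's inequality over the $\chi$ classes gives
\[
\Ex e^{\theta\mu\bar M}\le\exp\big(\mu(e^\theta-1)\big).
\]
Taking $\theta=\log(1\pm\gamma)$ yields the usual Chernoff bounds. Each of the events $\bar M>1+\gamma$ and $\bar M<1-\gamma$ has probability at most $e^{-\gamma^2\mu/3}$. As $0\le\bar M\le C$,
\[
(1-\gamma)P_x(A)-e^{-\gamma^2\mu/3}\le\Ex[\bar M1_A]\le(1+\gamma)P_x(A)+Ce^{-\gamma^2\mu/3}.
\]
Averaging \eqref{eq:trunc} over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypotheses are symmetric in the two secrets, so let $s_0$ be the null. A seating $\pi$ gives the true lists $x(\pi)_w=\pi^{-1}(\Gamma(\pi(w)))$. We first treat case (i).

\emph{Step 1: doubled inputs.} Fix a swap $(\pi_0,\pi_1)$ and let $z_b=\pi_b(S)$. The people who trade seats with $S$ form the set $U=\pi_0^{-1}(z_1)=\pi_1^{-1}(z_0)$. The two seatings agree outside $S\cup U$. Give each seat $v$ the name
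\[
\nu(v)=\begin{cases}i&\text{if }v\in\{\pi_0(i),\pi_1(i)\}\text{ for some }i\in S,\\ \pi_0^{-1}(v)&\text{otherwise.}\end{cases}
\]
For $b=0,1$ define
\[
x^{(b)}_w=\begin{cases}\emptyset&\text{if }w\in U,\\ \nu\big(\Gamma(\pi_b(w))\big)&\text{otherwise.}\end{cases}
\]
These vectors have two properties.

First, $x^{(0)}$ and $x^{(1)}$ agree outside $S$. Hence
\begin{equation}\label{eq:middle}
P_{x^{(1)}}(A)\le g\big(P_{x^{(0)}}(A)\big).
\end{equation}

Second, $\nu$ differs from $\pi_b^{-1}$ only on $z_{1-b}$. So $x^{(b)}$ differs from $x(\pi_b)$ only at the nodes that $\pi_b$ seats in $\Gamma[z_{1-b}]$. There are at most $r(d+1)$ of these, and none is in $S$ because $z_0$ and $z_1$ are far. The nodes of $U$ lose at most $rd$ entries in total. In the other lists at most $rd$ names are replaced, which changes at most $2rd$ entries. Thus \eqref{eq:group} applies with $x'=x^{(b)}$ and $x=x(\pi_b)$.

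\emph{Step 2: doubling is hard to detect.} Fix $b$ and a seating $\pi$ with $\pi(S)\in Z_b$. The swaps with $\pi_b=\pi$ correspond one-to-one to the tuples of $Z_{1-b}$ that are far from $\pi(S)$. Their number $J(\pi)$ satisfies
\begin{equation}\label{eq:J}
(1-\rho)|Z_{1-b}|\le J(\pi)\le|Z_{1-b}| .
\end{equation}
Each such tuple is close to at most $\rho|Z_{1-b}|$ of them, counting itself. Greedy coloring splits them into at most $\rho|Z_{1-b}|\le\frac43\rho J(\pi)$ classes of pairwise far tuples. Far tuples change the lists of disjoint sets of nodes.

Let $\bar P_{b,\pi}$ be the average of $P_{x^{(b)}}$ over these swaps. Lemma~\ref{lem:hidden}, with $\gamma=\eta/4$ and with $\frac43\rho$ in place of $\rho$, gives
\begin{equation}\label{eq:undetected}
\big|\bar P_{b,\pi}(A)-P_{x(\pi)}(A)\big|\le\gamma P_{x(\pi)}(A)+\tfrac23\delta_* .
\end{equation}

\emph{Step 3: averaging.} Let $W_b$ be the distribution on swaps with weights proportional to $\Pr(\pi_b)$. Anonymity bounds the ratios of both the weights and the normalizing constants by $e^a$, so $W_1\le e^{2a}W_0$. Under $W_b$, the swap is uniform given $\pi_b$. By \eqref{eq:J}, the law of $\pi_b$ has density between $1-\rho$ and $1/(1-\rho)$ with respect to $\Pr(\cdot\mid s_b)$.

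Put $D_b=\Ex_{W_b}P_{x^{(b)}}(A)$. Averaging \eqref{eq:undetected} and using $\rho\le\gamma\le\frac14$, we obtain
\begin{align*}
D_0&\le\frac{1+\gamma}{1-\rho}\,\alpha+\frac23\delta_*\le e^\eta\alpha+\delta_*,\\
\beta&\le\frac{D_1}{(1-\gamma)(1-\rho)}+\frac{2\delta_*}{3(1-\gamma)}\le e^\eta D_1+\delta_* .
\end{align*}
By \eqref{eq:middle} and Jensen's inequality,
\[
D_1\le g\big(\Ex_{W_1}P_{x^{(0)}}(A)\big)\le g(e^{2a}D_0).
\]
These three inequalities give \eqref{eq:main}.

\emph{Case (ii).} Regard each $i\in S$ as $n-1$ parties $(i,w)$, each holding and reporting one entry of its list. The protocol is still local. Change the definition of the doubled inputs at $i\in S$ to
\[
x_i^{(b)}=\nu\big(\Gamma(\pi_b(i))\big)\ \cup\ \Big(\nu\big(\Gamma(\pi_{1-b}(i))\big)\setminus S\Big).
\]
Then $x^{(0)}_i\setminus S=x^{(1)}_i\setminus S$. So $x^{(0)}$ and $x^{(1)}$ differ only at parties $(i,j)$ with $i,j\in S$, and \eqref{eq:middle} holds with the stated $g$.

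Relative to $x(\pi_b)$, we have changed at most $rd$ further parties. Each has the form $(i,w)$ with $\pi_b(w)\in\Gamma[z_{1-b}]$, so far tuples still change disjoint sets of parties. Making these further changes first and then applying \eqref{eq:group} gives
\[
P_{x^{(b)}}(A)\le e^{\lambda+rd\eps}P_{x(\pi_b)}(A)+\delta .
\]
Steps 2 and 3 now apply with $\lambda+rd\eps$ in place of $\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:composition}]
The first claim follows from \eqref{eq:product} by changing one entry at a time.

For the second, let $R_1,\dots,R_h$ be the ratios $\ell_w(y\mid x'_w)/\ell_w(y\mid x_w)$ of the changed nodes, padded with ones if there are fewer than $h$. They lie in $[e^{-\eps},e^\eps]$. By \eqref{eq:product}, the product of any subset of them is the likelihood ratio of a hybrid input, so it has mean one under $P_x$. We have
\[
P_{x'}(A)-e^\lambda P_x(A)\le\Ex\,(R_1\cdots R_h-e^\lambda)_+ .
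\]
The function inside the expectation is convex in each coordinate. It is therefore at most its multiaffine interpolation at the corners $\{e^{-\eps},e^\eps\}^h$. The mean of that interpolation depends only on the means of the subset products. It is unchanged if we replace the $R_k$ by independent variables of mean one with values $e^{\pm\eps}$.

For those variables the expectation is at most $\Ex[R_1\cdots R_h;\ R_1\cdots R_h>e^\lambda]$. Weighting by $R_1\cdots R_h$ keeps them independent and gives the value $e^\eps$ probability $e^\eps/(1+e^\eps)$. So this quantity is the stated binomial tail.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Generate $G_n$ from a representative $H$ of its isomorphism class and an independent uniform seating $\pi$. Let $\xi$ be the degree of node $1$ and put $u(d)=\sup_n\Ex[\xi;\ \xi>d]$, so that $u(d)\to0$ as $d\to\infty$. The average degree is also uniformly integrable. Hence $|E_n|/n\to c$ in $L^1$ and $\Ex\xi\to2c$. Write $\bar\eps\le2\eps$ for the exponent in (a) or (b). Fix $d\ge1$. All error terms below are uniform over protocols and tests.

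Let $\Lambda_1$ and $\Lambda_0$ be the laws of $(H,\pi)$ given $\sigma_{12}$ and given $\lnot\sigma_{12}$. Relative to the unconditional law of $H$, their $H$-marginals have densities
\[
\frac{|E_n|}{\Ex|E_n|}\qquad\text{and}\qquad\frac{\binom n2-|E_n|}{\binom n2-\Ex|E_n|},
\]
and both tend to $1$ in $L^1$. By exchangeability, $\Lambda_1(\xi>d)=\Ex[\xi;\ \xi>d]/\Ex\xi$. Also $\Lambda_0(\xi>d)\le u(d)+o(1)$. The same holds for node $2$.

Let $\Lambda_b^d$ draw $H$ from its unconditional law and then draw $\pi$ uniformly subject to the $d$-edge secret $s_b$, or arbitrarily if $s_b$ is impossible. The preceding estimates show that $\Lambda_b$ and $\Lambda_b^d$ are within $O(u(d))+o(1)$ in total variation. The implied constant depends only on $c$.

The expected number of edges outside $E_d$ is at most $nu(d)$. By Markov's inequality, $|E_d|\ge cn/2$ except with probability $4u(d)/c+o(1)$. For every $d'$, the maximum degree has mean at most $d'+nu(d')$, so it is $o(n)$ in probability. By Lemma~\ref{lem:spread}, there is a sequence $\rho_n\to0$ such that the $d$-edge secrets are $(d,\rho_n)$-spread, except for a set of $H$ with probability $O(u(d))+o(1)$.

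For each remaining $H$, apply Theorem~\ref{thm:main} with $a=0$, $\delta=0$, $\lambda=6d\eps$ and $\eta=\rho_n^{1/3}$. Use case (ii) for (a) and case (i) for (b). In both cases $g$ is multiplication by $e^{\bar\eps}$, and $\delta_*\to0$. So the level $\alpha_H$ and power $\beta_H$ given $H$ satisfy $\beta_H\le e^{\bar\eps}\alpha_H+o(1)$. Averaging over $H$ and returning to $\Lambda_0$ and $\Lambda_1$ gives
\[
\limsup_{n\to\infty}\ \sup\,(\beta-e^{\bar\eps}\alpha)=O\big(e^{2\eps}u(d)\big),
\]
where the supremum is over protocols and tests. Let $d\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:edge}]
Since $d=O(\log K)$, Lemma~\ref{lem:spread} applies for large $K$ and allows $\rho=64d^2/K$. Use Theorem~\ref{thm:main}(ii) with $a=\delta=0$, $\lambda=6d\eps$ and $\eta=K^{-\kappa/4}$. As $e^{8d\eps}\le K^{1-\kappa}$,
\[
\delta_*\le3K\exp\big(-K^{\kappa/2}/(8192d^2)\big).
\]
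The additive term in \eqref{eq:main} is at most $(1+e^{1+2\eps})\delta_*$, which is below $\exp(-K^{\kappa/4})$ for large $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Put $K=n/\Delta$, $p=e^\eps/(1+e^\eps)$ and $q=(1+\tau)/2$. Then $K\to\infty$ and $d=\Theta(\log K)$. Since $2p-1=\tanh(\eps/2)$, the three cases are $q>1$, $p<q<1$ and $q<p$.

We use two bounds of \citet{hoeffding1963}. If $h$ independent bits have average mean $\bar p<\phi$, their sum is at least $\phi h$ with probability at most $e^{-h\,\kl(\phi\|\bar p)}$. A sum of $h$ independent signs deviates from its mean by $u$ or more in a given direction with probability at most $e^{-u^2/(2h)}$. For identically distributed bits with $\bar p$ bounded away from zero and $\phi<1$ fixed, the first bound is tight up to a factor $e^{o(h)}$ by Stirling's formula.

\emph{Upper bounds.} Fix a small $\kappa>0$. Apply Theorem~\ref{thm:main}(i) with
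\[
g(u)=u,\quad a=0,\quad\rho=64d^2/K,\quad\eta=\min\{1,\eta_0/2\},\quad\lambda=(1-\kappa)\log K .
\]
This gives $\delta_n\le12\delta+\exp(-K^{\kappa-o(1)})$, where $\delta$ is the binomial tail of Lemma~\ref{lem:composition} with $h=2d+2$. We have $\lambda/(h\eps)\to(1-\kappa)\tau$. If $\tau>1$ and $\kappa$ is small, then $\delta=0$ for large $n$, which proves (a). In case (b),
\[
\delta\le\exp\Big(-(2+o(1))\,d\ \kl\Big(\frac{1+(1-\kappa)\tau}2\,\Big\|\,p\Big)\Big).
\]
Letting $\kappa\downarrow0$ gives the upper bound in (b).

\emph{The graph for the lower bounds.} Let $m=\lfloor\Delta/6\rfloor$ and $k=\lfloor n/(6m)\rfloor=(1+o(1))K$. For large $n$ we have $0<2(d-1)<m$. Build $k$ gadgets. Each has five blocks $T,T',A,B,L$ of $m$ seats and two sets $R,R'$ of $d-1$ \emph{witnesses}, with the following edges:
\begin{itemize}
\item a perfect matching between $T$ and $T'$;
\item all edges between $T$ and $R$, between $T'$ and $R'$, and between $A$ and $R\cup R'$;
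\item all edges inside $A\cup B\cup L$.
\end{itemize}
Arrange the gadgets in a binary tree of diameter at most $2\log_2k$, and join the blocks $L$ of adjacent gadgets completely. The remaining seats are isolated. The degrees are
\[
\begin{array}{c|c|c|c|c}
T,T'&R,R'&B&A&L\\\hline
d&2m&3m-1&3m-1+2(d-1)&4m-1,\ 5m-1\text{ or }6m-1.
\end{array}
\]
So each node can read its role from the length of its list. The set $E_d$ consists of the $km\ge n/8$ matching edges, and the graph belongs to $\Hclass(n,d,\Delta)$.

\emph{The protocol.} Fix $\phi\in(q,1)$. In every round each node publishes a sign. Nodes $1$ and $2$ always publish fair coins.

In the first round, each other node answers whether its list contains $1$ or $2$, with $+$ for yes. It uses randomized response with parameter $\eps-1/\log n$, so it is truthful with probability $p_n\to p$. Say that a gadget \emph{fires} if at least a fraction $\phi$ of its $2(d-1)$ witnesses publish $+$. The later rounds make public whether some gadget fires. They simulate communication by beeps \citep{cornejo2010}.

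Let $\theta=1/(8\log^2n)$. In a later round, a node that \emph{signals} publishes a sign with mean $\theta$, and any other node publishes a fair coin. A node in a block $A$, $B$ or $L$ \emph{hears} if the signs of that round in its closed neighborhood sum to at least $\theta m/2$. The rounds proceed as follows.
\begin{enumerate}
\item Each node of $B$ counts the first-round plus signs in its closed neighborhood, which is $A\cup B\cup L$. It transmits this count in binary over $\lceil\log_2(3m+1)\rceil$ rounds, signaling for each digit one.
\item Each node of $A$ subtracts the number it has heard from the count in its own closed neighborhood. This leaves the count in $R\cup R'$. In the next round it signals if the gadget fires.
\item For $\lceil2\log_2k\rceil+1$ more rounds, a node of $L$ signals if it has heard in any earlier round of steps 2 or 3.
\end{enumerate}
The test rejects $s_0$ if the $n$ signs of the last round sum to at least $\theta km/2$.

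For large $n$ there are at most $4\log n$ rounds after the first. In each of them, changing a list changes the probability of a message by a factor of at most $1/(1-\theta)\le e^{2\theta}$. This holds for all lists and all past transcripts, with the convention that a list of unexpected length never signals. These rounds cost at most $8\theta\log n=1/\log n$, so every node is $\eps$--list-local.

Suppose that no node has misheard so far. Then the signaling nodes form a union of blocks. The closed neighborhood of a listener has at most $6m$ members, and either none or at least $m$ of them signal. The listener therefore mishears with probability at most $e^{-\theta^2m/48}$. If no one ever mishears, then in the last round all $km$ nodes of the blocks $L$ signal if some gadget fires, and none signals otherwise. The test misreads this with probability at most $e^{-\theta^2n/512}$. Since $m=\Omega(\log^7n)$, a union bound shows that the test rejects exactly when some gadget fires, except with probability $\omega_n=e^{-\Omega(\log^3n)}$.

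\emph{Level and power.} For $j=0,1,2$, let $u_j$ be the probability that a gadget fires when exactly $j$ of its two witness sets are adjacent to node $1$ or $2$. Under $s_1$, one gadget has $j=2$. Under $s_0$, the two nodes lie in the same gadget with probability $O(1/k)$. Otherwise at most two gadgets have $j=1$ and the rest have $j=0$. The power and the size of the test thus satisfy
\[
\beta\ge u_2-\omega_n,\qquad\alpha\le ku_0+2u_1+O(u_2/k)+\omega_n .
\]
The average mean of the witnesses' bits is $\frac12$ when $j=1$ and $1-p_n$ when $j=0$. We also have $\log k=(2+o(1))d\eps(2q-1)$ and $\kl(\phi\|1-p)=\kl(\phi\|p)+(2\phi-1)\eps$. Hoeffding's bound gives
\begin{align*}
u_1&\le\exp\big(-(2+o(1))\,d\ \kl(\phi\|\tfrac12)\big),\\
ku_0&\le\exp\big(-(2+o(1))\,d\,[\kl(\phi\|p)+2(\phi-q)\eps]\big).
\end{align*}

If $q<p$, choose $\phi\in(q,p)$. Then $u_2\to1$ by the law of large numbers, while $\alpha\to0$. This proves (c).

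If $p<q<1$, then $u_2=\exp(-(2+o(1))\,d\ \kl(\phi\|p))\ge n^{-O(1)}$. Since $\frac12<p<q<\phi$, each of $u_1$, $ku_0$ and $\omega_n$ is $o(u_2)$. Hence $\delta_n\ge(1-o(1))u_2$. Letting $\phi\downarrow q$ gives the lower bound in (b).
\end{proof}

\end{document}
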